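# Optimal Integrality Gaps for DAG-like Lovász-Schrijver Procedures: Max-k-SAT and Max-k-XOR for k ≥ 6

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitassi and Segerlind proved optimal integrality gaps for max-k-SAT and max-k-XOR after any small tree-like derivation of semidefinite Lovász-Schrijver cuts. They asked what happens when derived inequalities may be reused. We show that for $k\ge 6$ the gaps survive.

We start from the linear relaxation that has one variable for each constraint, whose value 1 forces the constraint to hold. For every $k\ge6$ and $\varepsilon>0$ there is $c>0$ such that, on suitable random instances with $O(n)$ variables, every DAG-like $LS_+$ tightening with at most $2^{n^c}$ inequalities has gap at least $1+\frac1{2^k-1}-\varepsilon$ for max-k-SAT and at least $2-\varepsilon$ for max-k-XOR. Coefficients may be arbitrary reals, and Gomory-Chvátal cuts may be used as well.

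## 1 Introduction

A procedure that adds the matrix cuts of Lovász and Schrijver [14] to a linear program can keep every inequality it has found. Its natural cost is therefore the size of a directed acyclic graph (DAG). Rank and tree-size bounds do not control this cost, since a small DAG can be deep and can unfold into a huge tree.

Pitassi and Segerlind [16] proved that small derivation trees do not improve the trivial approximation ratios for max-k-SAT and max-k-XOR. They left open the DAG-size needed to obtain a good ratio. We prove such a bound, with the optimal ratio.

### 1.1 Tightening the relaxation of a constraint satisfaction problem

An instance $\mathcal I$ of max-$Q$ consists of $m$ constraints, each applying a predicate $Q:\{0,1\}^k\to\{0,1\}$ to literals of the variables $X_i$. Its relaxation $L_{\mathcal I}$ has a further variable $Y_C$ for each constraint $C$. All variables lie in $[0,1]$, and the objective is to maximize $\sum_CY_C$. For each assignment to the variables of $C$ that falsifies $C$, there is an inequality
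$$\lambda_1+\dots+\lambda_k\ge Y_C,$$
where $\lambda_1,\dots,\lambda_k$ are the literals that this assignment sets to 0.

A *tightening* adds all inequalities of a derivation from $L_{\mathcal I}$. Its *integrality gap* is its optimum divided by the zero-one optimum.

### 1.2 Summary of results

Our instances have $n$ *left* and $n$ *right* variables $X_i$. Each constraint independently picks three distinct left variables, $k-3$ distinct right variables and $k$ signs, all uniformly.

**Theorem 1.1.** *Let $k\ge6$. Let $Q$ accept every string of odd weight, and let $\mu$ be the fraction of strings that $Q$ accepts. For every $\varepsilon\in(0,1/4)$ there are $\Delta,c>0$ such that, with probability $1-o(1)$, an instance with $m=\Delta n$ constraints has the following properties.*

1. *No assignment satisfies more than $(\mu+\varepsilon)m$ constraints.*
2. *Every tightening of $L_{\mathcal I}$ by a DAG-like derivation of size at most $2^{n^c}$ has optimum at least $(1-2\varepsilon)m$. The derivation may use $LS_+$ cuts and Gomory-Chvátal cuts, with arbitrary real coefficients.*

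Taking $Q$ to be disjunction or parity gives the gaps in the abstract. A random assignment shows that these ratios are best possible.

Theorem 1.1 removes the tree-like hypothesis from Theorem 5.1 of [16], at three costs. The size bound is $2^{n^c}$ rather than $2^{\Omega(n)}$. We need $k\ge6$ rather than $k\ge5$. For max-k-XOR, the program in [16] also forces $Y_C=1$ whenever $C$ holds, and our theorem does not cover that formulation.

The proof views an assignment as a row together with a column, in which a random $\varepsilon$ fraction of the constraints is switched off. We give each inequality a *mass*, which measures how much it excludes. One inference can increase a very small mass, but the mass stays small (Lemma 5.1). Deleting a few rows and columns makes it very small again (Lemma 4.4). Thus errors do not accumulate with depth.

### 1.3 Comparisons with previous work

The closest result is due to Sheshadri [19]. He proved exponential bounds for DAG-like $LS_+$ refutations, even with products of derived lines, which we do not treat. His formulas can be satisfied up to a vanishing fraction of their clauses, so they give no constant gap.

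For max-k-XOR, we cannot obtain a gap from the hardness of refuting the equations, as [16] does. Gomory-Chvátal cuts refute them in quasi-polynomial size [8].

Atserias and Hakoniemi [3] proved optimal gaps for static sums-of-squares proofs with few monomials. Lower bounds for extended formulations [13, 12] concern a feasible region chosen before the instance. Neither model covers a DAG of cuts tailored to the instance.

We borrow several ideas.

- Splitting a random formula between two parties is from [9, 11], and deleting rows and columns line by line is from [10].
- Truncated low-degree expansions serve as signed weights in [19].
- Treating the two sides of a matrix cut separately goes back to Pudlák [17], and our frames adapt the closures of [2].
- Lemma 3.2 is a discrete relative of Conforti's transport inequality [6].
- Lemma 3.3 is the amplification argument of Bollobás and Thomason [4].
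- Lemma 5.3 adapts the leverage-score reweighting of [5].

### 1.4 Outline

Section 2 gives background. Section 3 studies an erasure process, and Section 4 uses it to define and reduce mass. Section 5 analyzes one inference, and Section 6 proves Theorem 1.1. Two analytic lemmas are proved in the appendices.

## 2 Background

Implicit constants may depend on $k$ and $\varepsilon$, and $n$ is sufficiently large.

### 2.1 Expansion basics

**Fact 2.1.** *For a large enough constant $\Delta$ there is $r=\Omega(n)$ such that, with probability $1-o(1)$, part 1 of Theorem 1.1 holds, every variable occurs in at most $\log n$ constraints, and any $j\le r$ constraints contain at least $(k-7/6)j$ variables.*

The first two claims follow from Chernoff bounds. For a given $j$, the third fails with probability at most $\binom mj2^{kj}O(j/n)^{7j/6}=O(j/n)^{j/6}$. Fix an instance with these properties.

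**Definition 2.2.** A *frame* $(\mathcal C,D)$ consists of at most $r/2$ constraints and a set $D$ of $X$-variables that includes all their variables. Its *cost* is $|D|-(k-4/3)|\mathcal C|$. It is *closed* if, in every nonempty set of at most $r/2$ constraints outside $\mathcal C$, at least two left and two right variables outside $D$ occur an odd number of times.

**Lemma 2.3.** *A frame of cost $h$ has $|\mathcal C|\le6h$ and $|D|\le6kh$. If $h\le r/12$, it is contained in a closed frame of cost at most $h$. In particular, the empty frame is closed.*

*Proof.* The size bounds follow from expansion. Suppose that $j$ constraints violate closedness on a side where each has $k'\ge3$ variables. On that side they contain at most one new variable if $j=1$, and at most $\lfloor(k'j+1)/2\rfloor$ otherwise. This is at most $(k'-4/3)j$, so adding them does not raise the cost. By expansion, $|\mathcal C|\le 6h\le r/2$ still holds. Repeat until the frame is closed. □

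### 2.2 Matrix-cut proof systems

A *line* is an affine function $\ell$, standing for $\ell\ge0$. A *literal* is a variable or one minus a variable.

**Definition 2.4.** A *derivation* is a sequence of lines. Each is an inequality of $L_{\mathcal I}$ or follows by one of two rules.

1. Derive $\ell$ if $\ell\ge\sum_jc_j\lambda_j\ell_j$ at every zero-one point, where $c_j\ge0$, the $\lambda_j$ are literals, and the $\ell_j$ are earlier lines.
2. Derive $\ell$ if it holds at every zero-one point that satisfies two given earlier lines.

The *size* is the number of lines.

Rule 1 includes $N_+$-cuts and nonnegative combinations. Rule 2 includes Gomory-Chvátal rounding.

A use of Rule 1 is *normal* if each positive literal $Y_C$ occurs in at most one term. We can make all uses normal at the cost of a factor $m+1$ in size. To do so, first derive the combination that multiplies $Y_C$ as a line of its own, using the multipliers $X_1$ and $1-X_1$.

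## 3 The erasure process

Choose $z_0\in\{0,1\}^m$ uniformly, and give each coordinate an independent uniform time in $[0,1]$. Obtain $z_t$ by replacing with $*$ every coordinate whose time is at most $t$. We view these strings as subcubes, so $z_t\subseteq z_{t'}$ for $t\le t'$. Fix $0<\delta\le\varepsilon/4$, and let $\pi$ be the law of $(z_\delta,z_{\varepsilon-\delta})$.

**Lemma 3.1.** *There is $q_0\in(1,2)$, depending only on $\varepsilon$, such that $\mathbb E|f(z_t)g(z_{t'})|\le\|f\|_{q_0}\|g\|_{q_0}$ whenever $t\le\varepsilon/4$ and $t'\ge3\varepsilon/4$.*

*Proof.* Ahlswede and Gács [1] proved that if a finite joint distribution has a connected support graph, then conditional expectation is a contraction from $L_{q_0}$ to $L_2$ for some $q_0<2$, in every tensor power. Apply this to the time pairs $(\varepsilon/4,\varepsilon/2)$ and $(3\varepsilon/4,\varepsilon/2)$, and use the Markov property and Cauchy-Schwarz. □

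By Jensen's inequality, the bound persists when each side also uses private randomness.

**Lemma 3.2.** *There is a constant $C_0$, independent of $\delta$, with the following property. Suppose that a distribution on pairs $z\subseteq z'$ has marginals of density at most $1/\eta$ with respect to those of $\pi$. Then some distribution on such pairs has the same marginals and a support of $\pi$-measure at least $\eta^{C_0}$.*

*Proof.* First consider a distribution of the form $a(z)b(z')\pi(z,z')$ with $a,b>0$. Generate $z''$ by copying each coordinate from $z$ or $z'$ with probability $1/2$ each. This is how the process generates $z_{\varepsilon/2}$ from the two endpoints. Let KL denote divergence from the law of the process, and put $J=\mathrm{KL}(z,z')$.

Given $z'$, the reference law of $z$ is a product. In each coordinate, passing to $z''$ multiplies divergence by at most $1/2$, by convexity.

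Given $z$, the process erases each remaining coordinate with some probability $p\in[\varepsilon/2,\varepsilon]$, and passing to $z''$ halves the erasure probability. The second derivatives in $t$ of $\mathrm{KL}(t/2\,\|\,p/2)$ and $\mathrm{KL}(t\,\|\,p)$ have ratio $(1-t)/(2-t)$, which is below $1/2$ for $t>0$. By compactness, the divergence is multiplied by at most $1/2-c_0$, for a constant $c_0>0$.

Both bounds extend to products by the chain rule. Since $z$ and $z'$ are independent given $z''$,
$$J\le\mathrm{KL}(z,z'')+\mathrm{KL}(z'',z')\le\mathrm{KL}(z)+\mathrm{KL}(z')+(1-c_0)J.$$

The distributions considered form an exponential family, so its closure realizes every feasible pair of marginals [20, Section 3.5]. For the given marginals we obtain $J\le(2/c_0)\ln(1/\eta)$. The support has measure at least $e^{-J}$. □

We use this lemma together with max-flow min-cut. A set of pairs $z\subseteq z'$ either has a vertex cover of total measure at most $\eta$, or carries a distribution as in Lemma 3.2.

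**Lemma 3.3.** *Let $\mathcal G$ be a family of subcubes closed under enlargement, and let $L=\lfloor\varepsilon/(2\delta)\rfloor$.*

1. *If $\Pr[z_\delta\in\mathcal G\mid z_0]\ge1/2$, then $\Pr[z_{\varepsilon/2}\notin\mathcal G\mid z_0]\le2^{-L}$.*
2. *If $\Pr[z_{\varepsilon-\delta}\notin\mathcal G\mid z_\varepsilon]\ge1/2$, then $\Pr[z_{\varepsilon/2}\in\mathcal G\mid z_\varepsilon]\le2^{-L}$.*

*Proof.* Take $L$ disjoint intervals of length $\delta$ between the starting time and $\varepsilon/2$. Trial $i$ erases (in part 2, reveals) only the coordinates whose times lie in interval $i$. Each trial reaches the desired side of $\mathcal G$ with probability at least $1/2$, and one success suffices.

In part 2, attach an independent bit to each pair of a coordinate and an interval, and condition on these bits. In both parts, failures are decreasing events on different bins of a balls-and-bins experiment. By negative association [7], the probability that all occur is at most the product of their probabilities. Averaging over the bits finishes the proof. □

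## 4 The mass of an inequality

Fix $q\in(q_0,2)$ and put $s=q-1$. Up to rounding, our parameters are
$$K=n^{3c},\quad\tau=K^{-C_1},\quad\kappa=\tau^{4/s},\quad H=3K/\kappa,\quad W=H^2,$$
$$\delta=1/W,\quad d=W^{500},\quad\zeta=\exp(-W^{2/3}).$$
The constant $C_1$ is chosen in Section 5. We then take $c$ small enough that $4d\le r/2$. A quantity is *tiny* if its absolute value is at most $e^{-\Omega(K)}$.

### 4.1 Rows, columns and tests

A *row* $x$ assigns the left variables uniformly. A *column* $y$ assigns the right variables uniformly, and sets each $Y_C$ to 0 independently with probability $\varepsilon$.

Let $u_C(x)$ be the parity of the left literals of $C$. Let $v_C(y)=*$ if $Y_C=0$, and otherwise let it be the complement of the parity of the right literals. An inequality of $L_{\mathcal I}$ for $C$ can fail only if $v_C=1-u_C$.

Any $4d$ coordinates of $u$ are distributed as in $z_0$, and any $4d$ coordinates of $v$ as in $z_\varepsilon$. We give the next definitions for rows. For columns, replace $u,z_0,z_\delta$ by $v,z_\varepsilon,z_{\varepsilon-\delta}$.

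For a function $F$ of $z_0$, let $F^{\le d}$ be its orthogonal projection onto degree at most $d$, and put $\widetilde F(x)=F^{\le d}(u(x))$. Then $\|\widetilde F\|_2\le\|F\|_2$. A *test* is a function $R\varphi=\mathbb E[\varphi(z_\delta)\mid z_0]$ with $|\varphi|\le1$.

**Lemma 4.1.** *(proof in Appendix A) Let $F_1,\dots,F_j$ be tests, with $j\le W$. Outside a set of rows of measure $e^{-W}$, the product $\prod\widetilde F_i$ is within $e^{-W}$ of $\widetilde{\prod F_i}$. The same holds for columns. Only $4d$-wise independence is needed.*

For a function $a$ of rows, let $a^\flat$ be the function of degree at most $d$ such that $\mathbb E[a^\flat P]=\mathbb E[a\,P(u)]$ for all $P$ of degree at most $d$. Put $\Phi a=\mathbb E[a^\flat(z_0)\mid z_\delta]$. Then
$$\|\Phi a\|_2\le\|a\|_2,\qquad\mathbb E[\varphi\,\Phi a]=\mathbb E[a\,\widetilde{R\varphi}].\tag{1}$$
Let $\Psi$ be the corresponding map for columns.

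**Definition 4.2.** Put $M(a,b)=\mathbb E_\pi|\Phi a(z_\delta)\,\Psi b(z_{\varepsilon-\delta})|$. Given sets of *surviving* rows and columns, a *violating rectangle* of $\ell$ is a product $A\times B$ of survivors on which $\ell<0$. The *mass* of $\ell$ is the maximum of $M(a,b)$ over such rectangles and all $|a|\le1_A$, $|b|\le1_B$.

Note that $M$ is subadditive in each argument.

An *assignment* $\rho$ to a frame fixes $D$ and the variables $Y_C$ for $C\in\mathcal C$. Let $\|\cdot\|_{q,\rho}$ denote the norm conditioned on $\rho$. Put
$$p(\rho)=\Pr[(x,y)\text{ extends }\rho]\prod_{C\in\mathcal C}\frac{P_0(u_C,v_C)}{P_0(u_C)P_0(v_C)},$$
where $P_0$ is the law of one coordinate of $(z_0,z_\varepsilon)$. For frames of cost at most $H$, either $p(\rho)=0$ or $p(\rho)=e^{\pm O(H)}$.

**Lemma 4.3.** *Let $\rho$ assign a closed frame of cost at most $H$. If $a$ and $b$ are supported on extensions of $\rho$, then*
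$$M(a,b)\le O(W^2)\,p(\rho)\|a\|_{q_0,\rho}\|b\|_{q_0,\rho}+e^{-\Omega(W)}\|a\|_\infty\|b\|_\infty.$$

*Proof.* Scale so that $\|a\|_\infty=\|b\|_\infty=1$. Given $\rho$, the coordinates outside $\mathcal C$ are still $4d$-wise independent. Define $a^\flat_\rho$, $\Phi_\rho$ and $\Psi_\rho$ on them as above.

Multiply $a^\flat_\rho$ by the density of the point $u_{\mathcal C}$ and by the probability that a row extends $\rho$. The result has $L_2$ norm at most $e^{O(H)}$ and agrees with $a^\flat$ up to degree $d$. A time step of length $\delta$, in either direction, shrinks the degree-$j$ part of a function by a factor $e^{-\delta j/2}$. Hence, up to an error $e^{-\Omega(W)}$,
$$M(a,b)=p(\rho)\,\mathbb E|\Phi_\rho a\,\Psi_\rho b|\le p(\rho)\|\Phi_\rho a\|_{q_0}\|\Psi_\rho b\|_{q_0}.$$

Lemma 4.1, applied to $W$ copies of a test $F$, gives $|\widetilde F|\le2$ outside measure $e^{-\Omega(W)}$. Suppose that $|a'|\le1$ and that its support has conditional measure $t$. Then (1) gives $\|\Phi_\rho a'\|_1\le2t+e^{-\Omega(W)}$ and $\|\Phi_\rho a'\|_2\le\sqrt t$. By Hölder's inequality,
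$$\|\Phi_\rho a'\|_{q_0}\le2t^{1/q_0}+e^{-\Omega(W)}.$$
Apply this to the top $W$ dyadic level sets of $a$. The remainder is at most $2^{-W}$. Treat $b$ in the same way. □

### 4.2 Making small mass smaller

**Lemma 4.4.** *If $\ell$ has mass at most $e^{-K}$, then after deleting rows and columns of tiny measure it has mass at most $\zeta$.*

*Proof.* Write $\ell=f(x)-g(y)$. Let $\eta=e^{-c_1K}$ for a small constant $c_1$. Choose $\eta'=\eta^{O(1)}$ with $(\eta')^{2/q_0-1}<\eta^{C_0}$.

Cut the real line into consecutive intervals $I_1,\dots,I_T$, with $T=O(1/(\eta\eta'))$, so that each is a point or has probability at most $\eta\eta'$ under $f$. Let $A_i$ and $B_i$ be the survivors with $f\in I_i$ and $g\in I_i$ respectively. The rectangles $A_i\times B_j$ with $i<j$ are violating. Every other violating pair lies in some $A_i\times B_i$ for which $I_i$ is not a point.

*Passing to the process.* Put $\theta=\eta/T$ and start with $\hat A_i=\emptyset$. While some $|a|\le1_{A_i}$ has $\|\Phi a\cdot1_{\hat A_i^c}\|_1>2\theta$, add $\{|\Phi a|\ge\theta\}$ to $\hat A_i$. Each step adds measure at least $\theta^2$. At the end, (1) gives
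$$\mathbb E\big[1_{A_i}\,|1-\widetilde{R1_{\hat A_i}}|\big]\le2\theta.\tag{2}$$
Define $\hat B_j$ likewise. For $i<j$ and small enough $c_1$,
$$\pi(\hat A_i\times\hat B_j)\le\theta^{-6}e^{-K}<(\eta/T^2)^{C_0}.$$

*Removing nested pairs.* By Lemma 3.2, removing strings of total measure at most $\eta$ leaves no pair $z\subseteq z'$ in any $\hat A_i\times\hat B_j$ with $i<j$. Label a remaining $z$ by the least $i$ with $z\in\hat A_i$. Label a remaining $z'$ by the greatest $j$ with $z'\in\hat B_j$. In every labeled nested pair, the first label is at least the second.

Call a label *heavy* if it has measure above $\eta'$ on either side. We claim that the nested pairs with equal, non-heavy labels have a vertex cover of measure at most $\eta$. Otherwise Lemma 3.2 applies. The resulting distribution has the same label law on both sides, so it too is supported on pairs with equal, non-heavy labels. By Lemma 3.1 and Cauchy-Schwarz, such pairs have measure at most $(\eta')^{2/q_0-1}<\eta^{C_0}$, a contradiction.

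Remove this cover also. Let $Z$ and $Z'$ be all the strings removed on the two sides.

*Deleting rows and columns.* Delete $A_i$ when $i$ is heavy and $I_i$ is not a point. Also delete $x\in A_i$ if $\widetilde{R1_{\hat A_i}}(x)<0.95$ or $\widetilde{R1_{Z^c}}(x)<0.95$, and apply the corresponding test to columns. By (2) and Chebyshev's inequality, the deleted measure is $O(\eta)$.

*Bounding the mass.* Suppose that $A_i\times B_j$ still contains a violating pair. Let $\mathcal G$ consist of the subcubes that contain a member of $\hat A_i\setminus Z$. It is disjoint from $\hat B_j\setminus Z'$. Call $z$ *bad* if
$$\Pr[z_{\varepsilon/2}\notin\mathcal G\mid z_\delta=z]>2^{-L/2}.$$
Define bad values of $z_{\varepsilon-\delta}$ in the same way, using the event $z_{\varepsilon/2}\in\mathcal G$.

Let $|\varphi|\le1_{\rm bad}$, $F_1=R1_{\hat A_i}$ and $F_2=R1_{Z^c}$. Wherever $F_1,F_2\ge3/4$, Lemma 3.3 gives $|R\varphi|\le2^{-L/2}$. Thus $|R\varphi|(F_1F_2)^L\le(3/4)^L$ everywhere. By Lemma 4.1 and Chebyshev's inequality,
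$$|\widetilde{R\varphi}\,(\widetilde F_1\widetilde F_2)^L|\le0.8^L$$
outside measure $e^{-\Omega(W)}$.

On the surviving rows of $A_i$ we have $\widetilde F_1\widetilde F_2\ge0.9$. So (1) gives $\|\Phi a\cdot1_{\rm bad}\|_1\le e^{-\Omega(W)}$ for every $|a|\le1$ supported there. Since $\|\Phi a\|_2\le1$, a bound of the same form holds in $L_{q_0}$. The same argument applies to columns.

By Lemma 3.1, bad strings contribute $e^{-\Omega(W)}$ to $M(a,b)$. The other strings contribute at most $2\cdot2^{-L/4}$: split according to whether $z_{\varepsilon/2}\in\mathcal G$, and apply Cauchy-Schwarz. Summing over the $T^2$ blocks gives mass at most $\zeta$. □

## 5 One inference

**Lemma 5.1.** *Suppose that $\ell$ follows from lines of mass at most $\zeta$, either by Rule 2 or by a normal use of Rule 1 with at most $e^{\sqrt K}$ terms. Then $\ell$ has mass at most $e^{-K}$.*

Assume otherwise, and let $A\times B$ be a violating rectangle that witnesses this. We construct distributions on $A$ and $B$ that contradict the inference.

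### 5.1 An extremal pair

Let $\sigma$ be the least number such that
$$M(a,b)\le\sigma e^{\kappa h}p(\rho)\|a\|_{q,\rho}\|b\|_{q,\rho}+\zeta\|a\|_\infty\|b\|_\infty\tag{3}$$
for all assignments $\rho$ to closed frames of cost $h\le H$, and all $a,b$ supported on the extensions of $\rho$ in $A$ and $B$. It is finite by Lemma 4.3. The empty frame gives $\sigma\ge e^{-K}/2$.

Fix $\rho,a,b$ attaining equality, with both $q$-norms equal to 1. Put $\sigma'=\sigma e^{\kappa h}p(\rho)$. Lemma 4.3 gives $p(\rho)>0$ and $\sigma e^{\kappa h}=O(W^2)$. Hence $h\le2K/\kappa<H-3$.

Discard the values of $a$ and $b$ whose magnitude exceeds $e^{C_2K}$, for a large constant $C_2$. The discarded parts have $q_0$-norm at most $e^{-3K}$. By subadditivity and Lemma 4.3, the truncated functions satisfy $M(a,b)\ge(1-e^{-K})\sigma'$. Here the last term of (3) absorbs the error terms of that lemma.

From now on, $a$ and $b$ are the truncated functions. Let $\alpha$ and $\beta$ be the distributions with densities proportional to $|a|^q$ and $|b|^q$. Given $\rho$, these densities are at most $e^{O(K)}$. Define the bilinear form
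$$\nu(\varphi,\psi)=\frac1{\sigma'}\,\mathbb E_\pi\big[\operatorname{sgn}(\Phi a\,\Psi b)\,\Phi(a\varphi)\,\Psi(b\psi)\big].$$
We identify events with their indicators. Then $\nu(1,1)\ge1-\text{tiny}$, and $\nu$ is tiny on every violating rectangle of a premise. For $|\varphi|,|\psi|\le2$, inequality (3) gives
$$|\nu(\varphi,\psi)|\le\|\varphi\|_{L_q(\alpha)}\|\psi\|_{L_q(\beta)}+\text{tiny}.\tag{4}$$
Substitute $\varphi=1+t1_E$, whose norm is at most $1+t\alpha(E)+t^2$, for small $t$ of either sign. This and the symmetric step yield
$$\nu(E,1)=\alpha(E)\pm\text{tiny},\qquad\nu(1,E')=\beta(E')\pm\text{tiny}.\tag{5}$$

A *window* is empty, or is one $X$-variable outside $D$, or is one or two constraints outside $\mathcal C$. Its *outcome* $(o,o')$ is what the row and the column show there. A variable shows its value on its own side only, and a constraint shows $(u_C,v_C)$. Let $P$ be the law under which a variable is uniform and constraints independently follow $P_0$.

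**Lemma 5.2.** *Let $(o,o')$ be an outcome of a window, with $P(o,o')>0$. Then $\alpha(o)=P(o)\pm O(\tau)$ and $\beta(o')=P(o')\pm O(\tau)$. If $E\times E'$ violates a premise, then $F=\alpha(E\mid o)$ and $G=\beta(E'\mid o')$ satisfy*
$$F^s+G\le1+O(\tau),\qquad F+G^s\le1+O(\tau).\tag{6}$$

*Proof.* Add the window to the frame and close it. The cost rises by less than 3. For the assignments $\rho'$ extending $\rho$, the numbers $p(\rho')/p(\rho)$ describe the following experiment. Sample $(u_C,v_C)$ from $P_0$ for each new constraint, and let each side privately sample its new variables subject to these values.

Since the old frame is closed, conditioning on the window's outcome leaves the other new constraints independent with law $P_0$. Apply (3) to each $\rho'$ and sum using Lemma 3.1. For every outcome this gives
$$|\nu(\varphi1_o,\psi1_{o'})|\le e^{3\kappa}P(o,o')\Big(\frac{\mathbb E_\alpha|\varphi|^q1_o}{P(o)}\cdot\frac{\mathbb E_\beta|\psi|^q1_{o'}}{P(o')}\Big)^{1/q}+\text{tiny}.$$

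Take $\varphi=\psi=1$ and sum over outcomes. By Lemma 3.1, the function $(\alpha(o)/P(o))^{1/q}$ has $q_0$-norm at least $1-O(\kappa)$, while its $q$-norm is 1. Strict concavity of $t^{q_0/q}$ gives $\alpha(o)=P(o)\pm O(\sqrt\kappa)$. The same holds for $\beta$.

It follows that each form $\nu(\cdot\,1_o,\cdot\,1_{o'})/P(o,o')$ has value $1\pm O(\sqrt\kappa)$ at $(1,1)$. It satisfies (4) for the conditional distributions with error $O(\sqrt\kappa)$, and hence (5) with error $O(\kappa^{1/4})$. As it is tiny on $E\times E'$,
$$F\le(F(1-G))^{1/q}+O(\kappa^{1/4}).$$
Therefore $1-G\ge F^s-O(\kappa^{s/4})$. The other inequality is symmetric. □

This already handles Rule 2. Write a premise as $f(x)+g(y)$, and let $t,t'$ be the least medians of $f$ and $g$. By (6), the rectangle $\{f\le t\}\times\{g\le t'\}$ is not violating, so $t+t'\ge0$. The premise therefore holds on $\{f\ge t\}\times\{g\ge t'\}$, both of whose sides have probability above $1/2$. The two premises thus hold at a common point of $A\times B$, a contradiction.

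### 5.2 Reweighting

Now let $\ell\ge\sum_j\lambda_j\ell_j$, with positive coefficients absorbed into the lines. Split each $\ell_j$ into a row part and a column part. These parts may take huge values on rare events, which we must control.

**Lemma 5.3.** *(proof in Appendix B) There is a weight $w$ on rows, with values in $[0,1]$, that has the following properties.*

1. *$\alpha(w<1)\le K^{O(1)}\tau$.*
2. *For each row part $g$ and real $t$, we have $w|g-t|\le\tau^{-1}\mathbb E_\alpha[w|g-t|]$ on the support of $\alpha$.*
3. *Only $K^{O(1)}$ constraints $C\notin\mathcal C$ admit such $g,t$ with $|\mathbb E_\alpha[w(g-t)(-1)^{u_C}]|>\frac14\mathbb E_\alpha[w|g-t|]$.*

*There is also a weight on columns with properties 1 and 2. The exponents do not depend on $C_1$.*

Let $\xi=K^{O(1)}\tau\ge\tau$ be the bound in part 1, and put $\xi'=\xi+\xi^{1/s}/\tau$. Since $s<1$, we can choose $C_1$ so that $\xi'$ times the bound in part 3 is $o(1)$.

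Let $U_0$ and $U'_0$ be the rows and columns of weight below 1. Define
$$U_{i+1}=\Big\{x:\ \nu\Big(\{x\},\,U'_i\setminus\bigcup_{j<i}U'_j\Big)>2^{-i-2}\alpha(x)\Big\},$$
and define $U'_{i+1}$ symmetrically. By (4), the numbers $m_i=\max(\alpha(U_i),\beta(U'_i))$ satisfy
$$m_{i+1}\le2^{O(i+1)}(m_i^{1/s}+\text{tiny}).$$
So $m_i$ is tiny for some $i=O(\log K)$. Stop there, and let $U$ and $U'$ be the unions over $i\ge1$. They have probability $O(\xi^{1/s})$. By (5), every set $E$ of rows outside $U$ satisfies
$$\nu\big(E,(U'_0\cup U')^c\big)\ge\alpha(E)/2-\text{tiny},\tag{7}$$
and symmetrically for columns.

Weight $\alpha$ and $\beta$ as in Lemma 5.3, and remove $U$ and $U'$. Next consider each term $\lambda(f+g)$, where $f$ is the part on the same side as $\lambda$. Outside $U$ (or $U'$), remove the largest set $\{\lambda=1,f\le t\}$ whose original probability is at most $\zeta_0=\exp(-K^{2/3})$. These last removals have total probability $o(\zeta_0^s)$. Normalize, and call the results $\alpha'$ and $\beta'$.

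Consider a term $Y_C(f+g)$ with $C\notin\mathcal C$, so that $g$ is its row part. Let $D_C$ be the mean distance of $g$ from its median under $\alpha'$. Call $C$ *rigid* if
$$\big|\mathbb E_{\alpha'}[g\mid u_C=0]-\mathbb E_{\alpha'}[g\mid u_C=1]\big|\ge D_C>0.$$
By part 2 of Lemma 5.3, the removed sets carry an $O(\xi')$ fraction of $\mathbb E_\alpha[w|g-t|]$. Since $u_C$ is nearly balanced, every rigid constraint is among those counted in part 3.

If there are rigid constraints, let $C^*$ be one with the largest $D_C$. Let $i^*$ be the value of $u_{C^*}$ for which its row part has the smaller conditional mean. Multiply $\beta'$ by $1+\gamma$ on $\{v_{C^*}=i^*\}$, where $\gamma=(1-s)/8$, and normalize again.

### 5.3 Averaging the inference

We show that $\sum_j\lambda_j\ell_j$ has nonnegative expectation under $\alpha'\times\beta'$. This contradicts $\ell<0$ on $A\times B$.

Fix a term $\lambda(f+g)$ that $\rho$ does not make zero, with $f$ on the side of $\lambda$. The literal $\lambda$ has probability $\Omega(1)$. Under the new distributions, put
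$$F(t)=\Pr[f\le t\mid\lambda=1],\qquad G(t)=\Pr[g<-t],\qquad D_g=\int\min(G,1-G)\,dt.$$
Thus $D_g$ is the mean distance of $g$ from its median, and
$$\mathbb E[f+g\mid\lambda=1]=\int(1-F-G)\,dt.$$

Take the window of the variable of $\lambda$. It is empty if that variable is fixed, and it is $C$ if that variable is a free $Y_C$. The event $\lambda=1$ consists of one or two outcomes $i$. Let $F_i$ and $G_i$ be the versions of $F$ and $G$ conditioned on outcome $i$.

The two events at level $t$ form a violating rectangle of the premise, so (6) applies to their original probabilities. We have $p^s-p\ge(1-s)p(1-p)$. Reweighting changes a conditional probability $p$ by at most $\gamma p(1-p)+O(\xi)$. Hence
$$1-F_i-G_i\ge\Omega\big(F_i(1-F_i)+G_i(1-G_i)\big)-O(\xi).\tag{8}$$

Let $c_2$ be a small constant. We distinguish three ranges of $t$.

*Range 1: $F\le c_2$.* If $F>0$, the event $\{\lambda=1,f\le t\}$ has original probability $p>\zeta_0$ outside $U$ (or $U'$), and $F=O(p)$. By (7) and (4), the points of full weight with $g\ge-t$ have probability $\Omega(p^s)$. This remains true after the last removals. So $1-G=\Omega(F^s)$, which is at least $2F$. Whether or not $F=0$, we get $1-F-G\ge(1-G)/2$.

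*Range 2: $G\le c_2$.* Let $p$ be the original probability of $g<-t$, so $G\le2p$. Suppose that $p$ exceeds a large multiple of $\xi^{1/s}$. Apply (6) to an outcome given which this event has probability at least $p$. We get $1-F=\Omega(p^s)$, which is at least $2G$, and so $1-F-G\ge G$.

Call the other values of $t$ in this range *exceptional*. There $1-F-G\ge-G$. By part 2 of Lemma 5.3, the integral of $G$ over the exceptional values is $O(\xi')D_g$.

*Range 3: $F,G>c_2$.* Here (8) and Lemma 5.2 show that $F$ and $G$ are also bounded away from 1.

Suppose first that $\lambda$ is not a positive literal $Y_C$ with $C\notin\mathcal C$. Then $F_i=F$ for every outcome, and (8) gives $1-F-G=\Omega(1)$ in Range 3. The three ranges contribute $(\Omega(1)-O(\xi'))D_g\ge0$.

Now let $\lambda=Y_C$ with $C\notin\mathcal C$, and put $\omega_i=\beta'(v_C=i\mid Y_C=1)$. Then
$$1-F-G=\sum_i\omega_i(1-F_i-G_i)+\sum_i(\omega_i-\tfrac12)G_i\pm O(\xi).\tag{9}$$

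For $C\ne C^*$, Lemma 5.2 gives $\omega_i=1/2\pm O(\xi)$. Here we use the window $\{C,C^*\}$ when $C^*$ exists. Since $G_i(1-G_i)\le3\min(G,1-G)$, the three ranges give
$$\mathbb E[f+g\mid Y_C=1]\ge\Omega\Big(\sum_i\int G_i(1-G_i)\,dt\Big)-O(\xi')D_C.\tag{10}$$
Given $u_C=i$, the mean distance of $g$ from its conditional mean is at most $2\int G_i(1-G_i)\,dt$. If $C$ is not rigid, the triangle inequality shows that these distances average to at least $D_C/2$. So (10) is nonnegative. If $C$ is rigid, (10) is at least $-O(\xi')D_{C^*}$.

For $C=C^*$ we have $\omega_{i^*}=1/2+\gamma'\pm O(\xi)$, where $\gamma'=\gamma/(4+2\gamma)$. By (8) and (9), the integrand in Range 3 is at least $\gamma'(G_{i^*}-G_{1-i^*})-O(\xi)$. At the other non-exceptional $t$ this bound holds with no error term, because $|G_0-G_1|\le3\min(G,1-G)$. Rigidity says that
$$\int(G_{i^*}-G_{1-i^*})\,dt\ge D_{C^*}.$$
This term therefore contributes $\Omega(D_{C^*})$. By normality and the choice of $C_1$, it outweighs all the other rigid terms together. This proves Lemma 5.1. □

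## 6 DAG-size based integrality gaps

*Proof.* (of Theorem 1.1) Part 1 is in Fact 2.1. Suppose that a tightening of size at most $2^{n^c}=2^{K^{1/3}}$ has optimum below $(1-2\varepsilon)m$. By linear programming duality, one more use of Rule 1 derives
$$\ell^*=(1-2\varepsilon)m-\sum_CY_C.$$
Make the derivation normal. It has at most $e^{\sqrt K}$ lines, and each inference has at most $e^{\sqrt K}$ terms.

At first all rows and columns survive. The bounds on single variables are never violated. For an initial inequality belonging to $C$, take a closed frame of constant cost that contains $C$. Every assignment $\rho$ to this frame that violates the inequality has $p(\rho)=0$. By Lemma 4.3 and subadditivity, the inequality has mass at most $\zeta$.

Process the derived lines in order, applying Lemma 5.1 and then Lemma 4.4 to each. Deletions never increase a mass. At the end, every line has mass at most $\zeta$, and the deleted measure is at most $e^{\sqrt K-\Omega(K)}=o(1)$.

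Let $A$ be the set of surviving rows, and let $B$ be the set of surviving columns that violate $\ell^*$. Both have measure $1-o(1)$. Since $\Phi1=\Psi1=1$, (1) shows that $\Phi1_A$ and $\Psi1_B$ are within $o(1)$ of 1 in $L_2$. So $\ell^*$ has mass at least $1-o(1)$, a contradiction. □

## 7 Discussion

The exponent $c$ is very small and depends on $\varepsilon$. It is natural to ask for the bound $2^{\Omega(n)}$ that holds for trees.

Our argument needs three variables of each constraint on each side, so it leaves $k=3,4,5$ open. It also needs every variable of the linear program to belong to one side. That fails when $Y_C$ must equal the truth value of $C$, and it fails for the vertex cover instances of [16]. We obtain no DAG-size bound for either.

## A Proof of Lemma 4.1

We first show that, for every integer $V\ge W$, a product $G$ of at most $W$ tests satisfies
$$\|G-G^{\le V^{12}}\|_2\le e^{-V}.\tag{11}$$
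Let $T$ resample each coordinate independently with probability $V^{-8}$. At each time it uses the law of the process at that time, so it commutes with time steps. Write $R=R_1\cdots R_V$, with steps of length $\delta/V$.

**One step is stable under $T$.** We claim that if $|\varphi|\le1$, then $|(I-T)R_i\varphi|\le1/10$ outside measure $2e^{-V^3}$.

Otherwise, condition on a set of measure at least $e^{-V^3}$ where the bound fails with a fixed sign. Let $h$ be the resulting density, and let $h'$ be its image under the step. Then $\mathrm{Ent}(h)\le V^3$ and $\|h'-Th'\|_1>1/10$.

In one coordinate, the step has a connected support graph whose edges have probability $\Omega(V^{-2})$. For a density $g$ with image $g'$, the entropy lost is therefore
$$\mathbb E[g\ln(g/g')]\ge\mathbb E(\sqrt g-\sqrt{g'})^2\ge\Omega(V^{-2})\big(\max\sqrt{g'}-\min\sqrt{g'}\big)^2\ge\Omega(V^{-4})\,\mathrm{Ent}(g').$$
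This loss is convex in $g$. It can only decrease if the step is first applied to other coordinates.

Apply the step one coordinate at a time and sum the losses. This gives $\sum_j\mathrm{Ent}_j(h')=O(V^7)$, where $\mathrm{Ent}_j$ is the average entropy in coordinate $j$ given the others. Pinsker's inequality and subadditivity of entropy now give
$$\|h'-Th'\|_1^2\le2V^{-8}\sum_j\mathrm{Ent}_j(h')=O(1/V),$$
a contradiction.

**Tests are close to the range of $T$.** For a test $F=R\varphi$, we have $(I-T)^VF=\prod_i\big((I-T)R_i\big)\varphi$. Apply the claim $V$ times, bounding the exceptional parts in $L_1$. We get $|(I-T)^VF|\le2\cdot10^{-V}$ outside measure $e^{-V^3/2}$.

Moreover, $F-(I-T)^VF=TF'$, where $F'=\sum_{i<V}(I-T)^iF$ is bounded by $2^V$. So $G$ is within $e^{-V}/2$ in $L_2$ of a product $G'=\prod TF'_i$.

**Products in the range of $T$.** For strings $z,z'$, let $z^S$ take the coordinates in $S$ from $z'$ and the others from $z$. Define
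$$\partial_SF(z,z')=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(z^{S'}),\qquad[F]_\theta^2=\max_{z,z'}\sum_S\theta^{|S|}\,\partial_SF(z,z')^2.$$

Under the noise started at $z$, we have $\partial_STF'=\mathbb E[F'\prod_{j\in S}\chi_j]$. Here $\chi_j+1$ is the likelihood ratio between the noise started at $z'_j$ and at $z_j$. The $\chi_j$ are independent and centered, with variance $O(V^8)$. Bessel's inequality gives $[TF']_\theta\le\|F'\|_\infty$ for some $\theta=\Omega(V^{-8})$.

The product rule reads
$$\partial_S(F_1F_2)(z,z')=\sum_{S'\subseteq S}\partial_{S'}F_1(z,z')\,\partial_{S\setminus S'}F_2(z^{S'},z').$$
By Cauchy-Schwarz, $[F_1F_2]_\theta\le[F_1]_{\theta_1}[F_2]_{\theta_2}$ when $1/\theta=1/\theta_1+1/\theta_2$. Hence $[G']_\theta\le2^{V^2}$ for some $\theta=\Omega(V^{-9})$.

Averaging over independent $z,z'$ gives $\sum_j(1+2\theta)^j\|G'^{=j}\|_2^2\le[G']_\theta^2$, where $G'^{=j}$ is the degree-$j$ part. This proves (11).

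**Passing to rows.** Let $G=F_1\cdots F_{i-1}$ and $F=F_i$. Let $P$ be the truncation of $F$ to degree $W^{36}$. Then $\|F-P\|_2\le e^{-W^3}$ by (11), and counting monomials gives $\|P\|_\infty\le e^{W^{37}}$.

Taking $V=W^{38}$ in (11) shows that both
$$(GF)^{\le d}-G^{\le d}P\qquad\text{and}\qquad F^{\le d}-P$$
have $L_2$ norm $O(e^{-W^3})$. They have degree at most $2d$, so their norms on rows are the same.

By Chebyshev's inequality, outside measure $e^{-W}$ we have, for every $i$, that $|\widetilde F|,|\widetilde G|\le e^W$ and
$$|\widetilde{GF}-\widetilde G\widetilde F|=O(e^{2W-W^3}).$$
Telescoping over $i\le W$ proves the lemma. The proof for columns is identical. □

## B Proof of Lemma 5.3

We work on the cube of variables left free by $\rho$. Norms without a subscripted distribution refer to its product measure.

**A decomposition.** Suppose that $\mathbb E_\alpha w\ge1/2$. Let $\mathcal H$ be a compact family of affine functions $h$ with $\mathbb E_\alpha[w|h|]\le1$, each a multiple of a row part plus a constant. We claim that there are $h_1,\dots,h_j\in\mathcal H$, with $j=O(K)$, such that every $h\in\mathcal H$ can be written as
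$$h=\sum_ic_ih_i+h^\perp,\qquad|c_i|\le1,\tag{12}$$
where $\|h^\perp\|_2$ and $\mathbb E_\alpha\sup_h|h^\perp|$ are $K^{O(1)}$.

Let $j$ be the smaller of a large multiple of $K$ and the dimension spanned by the linear parts. Choose the $h_i$ so that their linear parts span the largest volume. Obtain the $c_i$ by orthogonal projection. Exchanging $h$ for $h_i$ shows that $|c_i|\le1$. It also shows that the linear part of $h^\perp$ has length at most $\Lambda$, the least distance of a chosen linear part from the span of the others.

If the chosen parts span all the linear parts, the residual linear part is zero. Otherwise we bound $\Lambda$. By Markov's inequality, $\sum_i|h_i|\le4j$ on a set of product measure $e^{-O(K)}$. The projection of this set to the chosen span has diameter at most $8j/\Lambda$.

The small-ball inequality [18] says that a $j$-dimensional projection of our cube lies in a given ball of radius $c'\sqrt j$ with probability at most $2e^{-c'j}$, for a constant $c'>0$. Hence $\Lambda=O(\sqrt j)$.

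The residual linear parts lie on at most $e^{\sqrt K}$ lines through the origin. By Hoeffding's inequality and the density bound on $\alpha$, the supremum of their centered absolute values has $\alpha$-expectation $O(K)$. Integrating (12) against $w\alpha$ bounds the constant terms by $O(K)$. This proves the claim.

**Parts 1 and 2.** For $\theta>0$, put
$$S_w(x)=\sup_{g,t}\frac{w(x)|g(x)-t|}{\mathbb E_\alpha[w|g-t|]+\theta}.$$
Call $w$ *admissible* if $\mathbb E_\alpha w\ge1/2$ and $S_w(x)\ge1/\tau$ whenever $w(x)<1$. The admissible weights form a compact set that contains $w=1$. For each of them, (12) gives
$$\alpha(w<1)\le\tau\,\mathbb E_\alpha S_w\le K^{O(1)}\tau.$$
In particular, $\mathbb E_\alpha w>3/4$.

Take an admissible $w$ of least mean. If $S_w(x)>1/\tau$ at a point of the support, we could lower $w(x)$ slightly. This only raises $S_w$ elsewhere, so $w$ would remain admissible. Thus $S_w\le1/\tau$ on the support. Let $\theta\to0$ along a convergent subsequence. The same proof applies to columns.

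**Part 3.** Suppose that $J$ constraints qualify. For each, let $h_C$ be a witness, scaled and signed so that $\mathbb E_\alpha[w|h_C|]=1$ and $\mathbb E_\alpha[wh_C\chi_C]>1/4$, where $\chi_C=(-1)^{u_C}$. Applying (12) to this family gives
$$J/4\le\sum_i\mathbb E_\alpha\Big[wh_i\sum_Cc_{C,i}\chi_C\Big]+\mathbb E_\alpha\Big[w\sum_Ch_C^\perp\chi_C\Big].$$

By closedness, the $\chi_C$ are, up to sign, distinct characters of degree 2 or 3. Every character in $h_C^\perp\chi_C$ shares a variable with $C$, so it arises from at most $4\log n$ constraints. Each sum over $C$ is therefore a polynomial of degree at most 4 and $L_2$ norm at most $K^{O(1)}\sqrt J$. By Bonami's inequality [15], its $L_K$ norm is at most $K^2$ times larger.

The measures $w|h_i|\alpha$ and $w\alpha$ have total mass at most 1. By part 2, their densities are at most $e^{O(K)}$, so their $L_{K/(K-1)}$ norms are $O(1)$. Hölder's inequality gives $J\le K^{O(1)}\sqrt J$, and hence $J\le K^{O(1)}$. □
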